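\documentclass[twocolumn,amsmath,amssymb,prl]{revtex4}
\newcommand{\A}{{\cal A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Per}{{\rm Per}}

\begin{document}

\title{Decision boundaries for large neural populations in the small noise limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When $N$ binary neurons encode a $d$--dimensional signal, the information lost to weak noise is proportional to the total probability--weighted area of their decision boundaries. We find the least area compatible with a joint response entropy of $I$ nats per dimension, as $N/d\to\infty$ with $d\ge\ln^4(N/d)$. For white Gaussian inputs it is $(\sqrt2+o(1))\,d\,(e^I-1)/\sqrt{\ln(N/d)}$. This holds from any fixed positive $I$ up to the largest possible value, where the neurons are exactly independent. Planar boundaries, which are optimal for one neuron, miss the minimum at fixed $I$ by an asymptotic factor of at least $(e^I+1)/2$. So does every population whose neurons each see only $o(\ln(N/d))$ stimulus projections. At high resolution, and with enough neurons, we prove a corresponding law for a class of non--Gaussian inputs that includes the exponential distribution.
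\end{abstract}

\maketitle

A sensory stimulus is reported to the brain by many cells at once. The efficient coding hypothesis asks that their responses be both reliable and free of redundancy \cite{barlow}. These demands compete, and the compromise is well understood when neurons act as linear filters \cite{atick}. For neurons that either spike or remain silent, Sharpee and Bialek turned reliability into geometry: weak input noise costs an amount of information proportional to the weighted area of the boundary between spiking and silence \cite{SB}. They treated one neuron and left aside patterns of spikes across cells, so redundancy did not enter.

For one neuron and Gaussian inputs the best boundary is a plane, by the Gaussian isoperimetric inequality \cite{gauss}, and this persists at finite noise \cite{KOW}. The sharp cost of one rarely spiking region is also known for high dimensional products of log--concave inputs \cite{yu}. Work on several neurons has dealt with small networks \cite{FS} or scalar stimuli \cite{shao}. The Gaussian multi--bubble theorem \cite{MN} finds optimal partitions into at most $d+1$ cells, whereas a population code has exponentially many, and pays for an interface once for each neuron that switches across it. Periodic and nested codes reach exponentially fine resolution \cite{periodic}, but to our knowledge the least area needed to do so has not been determined. Here we determine it for large populations. We find that curved boundaries and sensitivity to many stimulus projections, as seen in experiments \cite{multi}, become necessary even for Gaussian inputs.

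Let the input $X\in\mathbb{R}^d$ have density $P$ and differential entropy $h(X)$. Neuron $i$ spikes in a region $G_i$, so its noiseless response is $S_i=1_{G_i}(X)$. Let $H$ be the joint entropy of $S=(S_1,\dots,S_N)$, in nats. If each neuron receives its own additive noise of small amplitude $\sigma$, the noise entropies add, and the approximation of Ref.~\cite{SB} becomes $H_{\rm noise}\approx\sigma\A$, where \cite{per}
\begin{equation}
\A=\sum_{i=1}^N\Per(G_i),\qquad \Per(G)=\int_{\partial G}P\,ds .
\end{equation}
Our problem is to minimize $\A$ subject to $H\ge Id$. All results concern $\A$, so the noise is taken to zero before the population grows. Put
\[
R=\frac Nd,\quad L=\ln R,\quad t=\sqrt{2L},\quad
\Delta=\frac{e^{h(X)/d-I}}{\sqrt{2\pi e}} .
\]
The length $\Delta$ is the resolution of the code, and equals $e^{-I}$ for standard Gaussian inputs. Limits are taken as $R\to\infty$, and $h_2$ is the binary entropy.

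{\em Theorem 1.} Let $P$ be standard Gaussian, let $d\ge L^4$, and fix $I_0>0$. Uniformly for $I_0\le I\le R\ln2$, the infimum of $\A$ subject to $H\ge Id$ is $(1+o(1))\A_*$, where
\begin{equation}
\label{law}
\A_*=\frac{2d}{t}\,(e^I-1).
\end{equation}
In particular, the least total perimeter of $N$ mutually independent sets of Gaussian measure $1/2$ is
\begin{equation}
\label{indep}
(\sqrt2+o(1))\,\frac{d\;2^{N/d}}{\sqrt{\ln(N/d)}} .
\end{equation}
The lower bounds hold without the condition on $d$.

{\em Theorem 2.} Let $P$ be standard Gaussian.
(a) Suppose that $H\ge Id$ with $I\to I_*\in(0,\infty]$, and that each neuron depends on at most $k=o(L)$ linear projections of $X$, which may differ between neurons. Then
\begin{equation}
\liminf\,\A/\A_*\ge(e^{I_*}+1)/2 .
\end{equation}
(b) Fix $I>0$, and let $k\le d$ with $k/L\to\infty$. There are populations with $H\ge Id$ and $\A=(1+o(1))\A_*$ in which each neuron depends on at most $k$ coordinates, and the mean spike probability $p$ obeys $Nh_2(p)=(1+o(1))Id$.

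{\em Theorem 3.} Let $P>0$, $J$ and $s_0$, all of which may vary with $R$, be such that $\ln P-J|x|^2/2$ is concave, $\E|\nabla\ln P|^2\le Jd$, and $\E|X|^2\le s_0^2d$. Suppose that $d\ge L^4$, $J\Delta^2\to0$ and $\ln(s_0/\Delta)\le R/4$. Then the infimum of $\A$ subject to $H\ge Id$ is
\begin{equation}
\label{general}
(1+o(1))\,\frac{2d}{t\Delta}.
\end{equation}

The proofs borrow two tools from distributed source coding, the entropy power inequality and random binning \cite{oohama}. Randomly placed balls and similar bodies have been used before for hashing and for partitions of small area \cite{balls}. The sharp constant comes from sorting the responses by length scale and finding how entropy must be shared among the scales.

We begin with the lower bounds. Passing to subsequences, we may assume that $t\Delta\A/2d$ has a finite limit $B$ and that $\Delta\sqrt J\to b$. In the Gaussian case $J=1$ and $b=\lim e^{-I}<1$, while in Theorem 3, $b=0$. We must show that $B\ge1-b$. Neurons with constant output are discarded.

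Fix $\epsilon>0$ so small that $c=\epsilon^{-2}\ln(1+\epsilon^2)>b^2$. Put $\tau=\epsilon\Delta$, and form two auxiliary blurred inputs $Y=X+\tau Z$ and $Y'=X+\tau Z'$, with independent standard Gaussian $Z,Z'$. Given $Y$, the log density of $X$ plus $|x|^2/2\tau_*^2$ is concave. Here $\tau_*=\tau$ in the Gaussian case and $\tau_*^{-2}=\tau^{-2}-J$ otherwise, so $\tau_*/\tau\to1$. Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. Define $z_i$ by
\[
\bar\Phi(z_i)=\Pr(S_i=s\,|\,Y)\big|_{s=S_i},
\]
and define $z_i'$ in the same way from $Y'$. Thus $z_i$ is large when the response is surprising to an observer of $Y$.

The Bakry--Ledoux inequality \cite{BL} says that, under a law with the concavity just stated, a set of measure $\bar\Phi(z)$ has perimeter at least $\varphi(z)/\tau_*$. Averaging over $Y$ gives $\sum_i\E\varphi(z_i)\le\tau_*\A=O(d/t)$. Given $Y$, the less likely response has probability $\bar\Phi(|z_i|)$, and $\bar\Phi(x)\le\min(2,1/x)\varphi(x)$ for $x\ge0$. Hence
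\begin{equation}
\label{budget}
\sum_i\E(z_i)_+\le\tau_*\A=o(d),\quad \sum_i\Pr(z_i\ge0)=o(d).
\end{equation}
Given $X$, the variables $z_i$ and $z_i'$ are independent with the same law. This law is concentrated: for $\theta,u\ge0$ \cite{conc},
\begin{equation}
\label{conc}
\begin{split}
\Pr(z_i>\theta+u\,|X)&\Pr(z_i\le\theta\,|X)\\
&\le e^{-u^2/16}\Pr(z_i>0\,|X).
\end{split}
\end{equation}

Define a measure on $(0,\infty)$ by
\[
\rho_R(D)=\frac Ld\sum_i\Pr\Big(\frac{z_i}{\epsilon t}\in D\Big).
\]
By Eq~(\ref{budget}), $\int a\,d\rho_R(a)\le B+o(1)$. Along a subsequence, $\rho_R$ therefore converges vaguely to a measure $\rho$ with $\int a\,d\rho\le B$. The bound on the first moment controls both ends of the half line. So if $\alpha>0$ is not an atom of $\rho$, then $\rho_R(\alpha,\infty)\to\rho(\alpha,\infty)$ and $\int_0^{\alpha+o(1)}a^2d\rho_R\to\int_0^\alpha a^2d\rho$.

Fix such an $\alpha$ and put $\theta=\alpha\epsilon t$. We split each response into a fine part $F_i=1\{z_i'>\theta\}$ and a coarse part $\bar S_i=S_i+F_i \bmod 2$. The mean of $\Pr(F_i=1)$ over neurons is $\rho_R(\alpha,\infty)/LR$. Subadditivity of entropy, concavity of $h_2$, and $h_2(x)\le x\ln(e/x)$ give
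\begin{equation}
\label{fine}
H(F)\le d\,\rho(\alpha,\infty)+o(d).
\end{equation}

To bound $H(\bar S_i|Y)$, predict $\bar S_i$ with the probabilities $(1-2R^{-2})\Pr(S_i=s|Y)+R^{-2}$. The entropy is at most the mean logarithmic loss, and there are three cases.

If $F_i=1$ and $z_i>0$, the loss is at most $\ln2$. Summed over neurons, this contributes $o(d)$ by Eq~(\ref{budget}).

If $F_i=1$ and $z_i\le0$, the loss is at most $2L$. By Eq~(\ref{conc}) this event has probability at most $e^{-\theta^2/16}\Pr(z_i>0)$, so it also contributes $o(d)$.

If $F_i=0$, the loss is at most $3R^{-2}-\ln\bar\Phi(z_i)$. The first term sums to $o(d)$. Negative $z_i$ contribute at most $\Pr(z_i>0)$ to the mean of the second, since $-(1-x)\ln(1-x)\le x$. For $z\ge0$ we use $-\ln\bar\Phi(z)\le z^2/2+z+1$, where the last two terms contribute $o(d)$ by Eq~(\ref{budget}). Applying Eq~(\ref{conc}) with $u=\sqrt t,\sqrt t+1,\dots$ shows that
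\[
\E[z_i^2;\,z_i>\theta+\sqrt t,\;z_i'\le\theta]=o(1)\Pr(z_i>0).
\]
Only $\frac12\E[z_i^2;\,0<z_i\le\theta+\sqrt t]$ remains, and so
\begin{equation}
\label{coarse}
H(\bar S|Y)\le d\,\epsilon^2\int_0^\alpha a^2d\rho+o(d).
\end{equation}

On the other hand, $\bar S$ is a function of $(X,Z')$, which is independent of $Z$. Bounding $H(\bar S|Y)$ below by the information that $\bar S$ carries about $X$ given $Y$, we have
\[
H(\bar S|Y)\ge[h(Y|\bar S)-h(X|\bar S)]-[h(Y)-h(X)].
\]
The second bracket is at most $\tau^2Jd/2$, by de Bruijn's identity and the decrease of Fisher information under convolution. The first is at least $\frac d2\ln(1+2\pi e\tau^2e^{-2h(X|\bar S)/d})$, by the conditional entropy power inequality \cite{CT}. Since $\bar S$ and $F$ determine $S$, we have $h(X|\bar S)\le\frac d2\ln(2\pi e\Delta^2)+H(F)$. Now use Eqs~(\ref{fine}) and (\ref{coarse}), together with $\ln(1+\epsilon^2x)\ge c\epsilon^2x$ on $[0,1]$. The result is a constraint at every scale:
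\begin{equation}
\label{scale}
c\,e^{-2\rho(\alpha,\infty)}\le b^2+2\int_0^\alpha a^2d\rho .
\end{equation}

Put $\lambda=\alpha^{-2}$ and $\alpha'=\max(b,\sqrt c\,e^{-\rho(\alpha,\infty)})$. Then $\int_0^\alpha a^2d\rho\ge\int_b^{\alpha'}a\,da$ by Eq~(\ref{scale}), and $\rho(\alpha,\infty)\ge\int_{\alpha'}^{\sqrt c}da/a$. Consequently, for almost every $\lambda>0$,
\begin{equation}
\label{dom}
\int\min(\lambda a^2,1)\,d\rho\ge\int_b^{\sqrt c}\min(\lambda a^2,1)\frac{da}a .
\end{equation}
Integrating with the identity $a=\frac14\int_0^\infty\min(\lambda a^2,1)\lambda^{-3/2}d\lambda$ gives $B\ge\sqrt c-b$. Letting $\epsilon\to0$ proves the lower bounds in Theorems 1 and 3.

The argument also constrains every optimal code. If $B=1-b$, the integrated gap in Eq~(\ref{dom}) is at most $1-\sqrt c$. Taking two distributional derivatives in $\lambda$, we see that $\rho$ tends vaguely to $da/a$ on $[b,1]$ as $\epsilon\to0$. This suggests a code with equal entropy in every octave of length, which we now construct.

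We work in a block of $m$ coordinates served by $M\ge mR/5$ neurons, and choose lengths $s>\Delta$. Scatter balls in $\mathbb{R}^m$ by a stationary Poisson process. A ball of type $a\in[1/s,1/\Delta]$ has radius $m/(at)$. The intensities are chosen so that the types of the balls covering any given point have intensity $(m/L)\,da/a$. The mean number of such balls is $\kappa=(m/L)\ln(s/\Delta)$. Assign each ball to a uniformly random neuron, which spikes on the union of its balls. A ball has surface to volume ratio $at$, so for any input density
\begin{equation}
\label{area}
\E\A\le\int_{1/s}^{1/\Delta}at\,\frac mL\frac{da}a=\frac{2m}t\Big(\frac1\Delta-\frac1s\Big).
\end{equation}
Let $C(x)$ be the set of points that evoke the same pattern as $x$, and put
\[
w(x)=\int_{C(x)}e^{(|x|^2-|x'|^2)/2s^2}dx' .
\]
For a fixed code, Gibbs' inequality gives $h(X|S)\le\E\ln w(X)$.

{\em Lemma.} Suppose that $\ln(s/\Delta)$ is bounded away from zero, $L\ln(s/\Delta)=o(m)$, and $\kappa=o(\sqrt m)$. Then, uniformly in $x$, the average over codes obeys
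\begin{equation}
\label{lemma}
\begin{split}
\E\Big[\ln w(x)-\frac m2&\ln(2\pi e\Delta^2)\Big]_+\\
&\le o(m)+\big(|x|^2/s^2-m\big)_+ .
\end{split}
\end{equation}

To prove this, condition on the $K$ balls that cover $x$ and on their neurons, and write $\E'$ for the remaining average. Let these balls have types $a_j$, centers $x+\xi_j$, and squared radii $mv_j$, so that $1/v_j=2La_j^2/m$. They belong to $K-K'$ distinct neurons, with $\E K'\le\kappa^2/2M$.

Suppose that $x'$ lies in exactly the subset $T$ of these balls. For $x'\in C(x)$, at least $K-K'-|T|$ specified neurons must be activated at $x'$ by other balls. These events are independent, and each has probability at most $\kappa/M\le e^{-L}$. For $j\in T$, bound the indicator of ball $j$ by $\exp(m/2-|x'-x-\xi_j|^2/2v_j)$. The integral over $x'$ is then Gaussian:
\[
\E'w(x)\le\sum_Te^{-L(K-K'-|T|)}\Big(\frac{2\pi}{\Lambda_T}\Big)^{m/2}e^{U_T/2+V},
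\]
where $\Lambda_T=s^{-2}+\sum_{j\in T}1/v_j$ and
\[
U_T=\frac1{\Lambda_T}\Big|\frac x{s^2}-\sum_{j\in T}\frac{\xi_j}{v_j}\Big|^2,\quad
V=\frac12\sum_{j=1}^K\Big(m-\frac{|\xi_j|^2}{v_j}\Big).
\]
Each $\xi_j$ is uniform in a ball, so the terms of $V$ are nonnegative and $\E V\le\kappa$.

Every $U_T$ is at most the norm of the Gram matrix of $x/s$ and the vectors $\xi_j/\sqrt{v_j}$. The diagonal entries of this matrix are at most $\max(m,|x|^2/s^2)$. By isotropy, the squares of its other entries have a sum with mean at most $\kappa^2m+2\kappa|x|^2/s^2$. Hence $\frac12\E(\max_TU_T-m)_+$ is bounded by the right side of Eq~(\ref{lemma}).

It remains to control $\Lambda_T$. Let $\delta$ be the supremum over $\alpha\in[1/s,1/\Delta]$ of $|(L/m)\#\{a_j\le\alpha\}-\ln(s\alpha)|$. Doob's inequality gives $\E\delta^2\le4(L/m)\ln(s/\Delta)\to0$. The $j$th smallest type is at least $s^{-1}e^{jL/m-\delta}$, so
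\[
s^2e^{2\delta}\Lambda_T\ge1+\frac{2L}m\sum_{j=1}^{|T|}e^{2jL/m}\ge e^{2|T|L/m}.
\]
Also $KL/m\ge\ln(s/\Delta)-\delta$. Thus for every $T$,
\[
e^{-L(K-|T|)}\Lambda_T^{-m/2}\le\Delta^me^{2m\delta}.
\]
There are $2^K$ subsets, and $K\ln2+LK'+2m\delta+V$ has mean $o(m)$. Finally $\E'[\ln(w/\E'w)]_+\le1$. This proves the Lemma.

Consider now Gaussian inputs with $I$ bounded. Divide the coordinates into blocks with sizes between $m_0$ and $2m_0$, where $m_0=\lfloor\min(k/2,L^{3/2})\rfloor$; for Theorem 1 take $k=d$. Fix a small $\omega>0$, and in each block use $M=\lfloor mR\rfloor$, $s=1$, and $e^{-I-\omega}$ in place of $\Delta$. In a block, $\E(|X|^2-m)_+\le\sqrt{2m}$. The Lemma therefore gives $\E[(I+\omega)d-H]_+=o(d)$, so $H\ge Id$ with probability tending to one.

The mean area is at most $(2d/t)(e^{I+\omega}-1)$, and the mean of $Np$ is at most $(I+\omega)d/L$. By Markov's inequality, there is a code with $H\ge Id$ for which the ratios of $\A$ and $Np$ to these two bounds sum to at most $2+\omega$. Each ratio is at least $1-O(\omega)-o(1)$, the first by our lower bound and the second because $H\le Nh_2(p)$. Letting $\omega\to0$ slowly proves Theorem 1 for bounded $I$, and Theorem 2(b).

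In these codes the area per neuron is asymptotic to $pt\,(e^I-1)/I$, while a single half space of probability $p$ has area asymptotic to $pt$. The factor $(e^I-1)/I$ is thus the price of removing redundancy.

To prove Theorem 2(a) we return to the measure $\rho$ and show that $\rho(b,\infty)=0$. Fix one neuron and work in its own $k$ dimensions; adding a dummy coordinate if necessary, $k\ge2$. Choose $\omega>0$ and $(1+\omega)b<\alpha_0<\alpha_1<\alpha_2$, and put $\theta_l=\alpha_l\epsilon t$. We bound the contribution of this neuron to $\rho_R(\alpha_2,\infty)$.

Since $k=o(t^2)$, the event $|X|>(1+\omega)t$ has probability at most $R^{-1-\omega}$. Over all neurons it contributes at most $LR^{-\omega}$. The standardized residual of $X$ given $Y$ is $g=(\tau X-Z)/\sqrt{1+\tau^2}$, which has the standard Gaussian law $\gamma$ and is independent of $Y$. When $|X|\le(1+\omega)t$, we have $\Pr(|g|\le\theta_0\,|X)\ge3/4$. Treating separately the cases in which $\Pr(z>\theta_1|X)$ is above or below $1/2$, and using Eq~(\ref{conc}) in the latter, we get for such $X$
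\[
\begin{split}
\Pr(z>\theta_2|X)\le{}&4\Pr(z>\theta_1,\,|g|\le\theta_0\,|X)\\
&+2e^{-(\theta_2-\theta_1)^2/16}\Pr(z>0|X).
\end{split}
\]
The last term contributes $o(1)$ in total, by Eq~(\ref{budget}).

For the first term, condition on $Y$, and let $D$ be the set of $g$ that give the less likely response. We need only consider $\gamma(D)<\bar\Phi(\theta_1)$. Let $f$ be the product of $1_D$, the density of $\gamma$, and a 1--Lipschitz cutoff that is one for $|g|\le\theta_0$ and zero for $|g|\ge\theta_0+1$. The set $\{f>0\}$ has volume at most $(2\pi)^{k/2}e^{-c_1t^2}$, for a fixed $c_1>0$. Gaussian isoperimetry gives $\Per_\gamma(D)\ge\theta_1\gamma(D)$, so $\|\nabla f\|_1\le2\Per_\gamma(D)$. H\"older's inequality and the Sobolev inequality $\|f\|_{k/(k-1)}\le\|\nabla f\|_1/(2\sqrt k)$ now yield
\[
\begin{split}
\gamma(D\cap\{|g|\le\theta_0\})&\le\sqrt{2\pi/k}\;e^{-c_1t^2/k}\,\Per_\gamma(D)\\
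&=o(1/t)\,\Per_\gamma(D).
\end{split}
\]
The mean of $\Per_\gamma(D)$ over $Y$ is at most $\tau\Per(G_i)$. The total contribution is therefore $o(L\tau\A/td)=o(1)$, and $\rho(b,\infty)=0$ follows.

Equation~(\ref{scale}) with $\alpha>b$ now gives $c\le b^2+2bB$. For $b=0$ no finite $B$ is possible. For $b>0$ we let $\epsilon\to0$ and obtain $B/(1-b)\ge(1+b)/2b$. This is Theorem 2(a).

We turn to the opposite extreme, exactly independent neurons, and prove the upper bound in Eq~(\ref{indep}). The idea is to add a sparse pattern, carrying fine detail, to a slowly varying word of a linear code. By splitting coordinates and neurons into groups, we may assume that $d$ is of order $L^4$. Rounding changes $R$ in each group by only $O(L^{-4})$.

First take an input uniform on the unit cube $(0,1)^d$. Use the Lemma in blocks of size $m$ of order $L^{3/2}$, with $\lfloor mR/4\rfloor$ neurons each, $s=L$, and $L^{-2}$ in place of $\Delta$. This gives a pattern $S\in\mathbb{F}_2^{M_0}$ with $M_0\le N/4$. Put $\beta=\ln(L^2/\sqrt{2\pi e})$, and let $\iota$ be minus the log probability of the pattern in a block. Since $e^{-\iota}\le e^{m/2L^2}w$, Eqs~(\ref{area}) and (\ref{lemma}) and Markov's inequality provide a code with area
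\[
\A_0\le(1+o(1))\,2dL^2/t
\]
and $\sum_{\rm blocks}\E(m\beta-\iota)_+\le\omega d/2$, for some $\omega\to0$ with $\omega\ge1/\ln L$.

Apply Hoeffding's inequality to the independent variables $\min(\iota,m\beta)$, whose number is of order $L^{5/2}$. Outside an event of probability $e^{-L^2}$, the observed pattern has probability at most $e^{-d(\beta-\omega)}$. The same holds if any one block of the pattern is set to zero.

We use the leftover hash lemma \cite{hash} in the following form. If the outcome of $S$ has probability at most $p_0$ outside an event of probability $p_1$, then its image under a uniformly random linear map to $\mathbb{F}_2^r$ is, on average, within $p_1+\frac12\sqrt{2^rp_0}$ of uniform in total variation. Take $r=\lfloor d(\beta-2\omega)/\ln2\rfloor$. We obtain one linear map $\psi$ such that $\psi(S)$ is within $\zeta=e^{-L^2/2}$ of uniform, and remains so when any one block is set to zero. In particular $\psi$ is onto. Changing $S$ on a small set makes $\psi(S)$ exactly uniform and adds $o(1)$ to the area \cite{balance}. We keep the name $S$ for the corrected pattern.

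Next we transfer the Gaussian input to the cube. Put $\ell=\lfloor R/2\rfloor$ and $n=N-\ell d-r$, and define $\eta$ by
\[
(\eta/\sqrt{2\pi})^d\,e^{-(1-1/L)d/2}=2^{-n}/L .
\]
Then $1/\eta=(1+o(1))2^{n/d}/\sqrt{2\pi e}$, and $\eta\le2^{-R/3}$. Tile $\mathbb{R}^d$ by cubes of side $\eta$. Split those that meet the ball $|x|^2<(1-1/L)d$ into cubes of side $\eta/2$. Every cube now has mass at most $2^{-n}/L$, because $2>\sqrt e$. The split cubes have total mass $o(1)$, by Chebyshev's inequality.

List the cubes and collect them into $2^n$ groups of equal mass. This requires cutting fewer than $2^n$ cubes, once each, perpendicular to an axis. The cut cubes have total mass at most $1/L$. Map each resulting box onto the unit cube by the conditional distribution functions of its coordinates. The group label $W\in\mathbb{F}_2^n$ and the image $u\in(0,1)^d$ are independent and uniform.

Pulling a surface back to a box multiplies its area by at most the mass of the box times the Lipschitz constant of the map. For a cube of side $\eta$ containing $x$, that constant is at most $\eta^{-1}e^{\eta(|x|+\eta)}$, and for a split cube it is at most twice this. For either part of a cut cube, the product of mass and constant is at most that of the whole cube. These products therefore sum to at most $(1+o(1))/\eta$. The faces of all the boxes have total Gaussian area $O(d/\eta)$.

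Now apply the tent map $u\mapsto\min(2u,2-2u)$ to each coordinate $\ell$ times, recording which half is visited at each step. This gives $\ell d$ uniform bits (a Gray code) and an independent uniform point $u'$. Use $M_0-r\le n$ of the bits of $W$ to select a uniform word $v\in\ker\psi$. The population outputs
\[
v+S(u'),
\]
the remaining bits of $W$, and the Gray bits, which makes $N$ bits in all. Since $\psi(S(u'))$ is uniform and $v$ is independent of $u'$, the sum is uniform on $\mathbb{F}_2^{M_0}$. All $N$ outputs are thus independent and balanced.

At fixed $W$, the area of this code as a function of $u$ is at most $2^\ell(d+\A_0+o(1))$. At most $N$ neurons switch across a face of a box. Using $L^2=(1+o(1))\sqrt{2\pi e}\;2^{r/d}$, we find
\[
\A\le(1+o(1))\frac{2^\ell}\eta\frac{2dL^2}t+O\Big(\frac{Nd}\eta\Big)=(1+o(1))\frac{2d}t\,2^R .
\]
This proves Eq~(\ref{indep}). It also proves Theorem 1 for all $I>R/4$: use only $\lceil Id/\ln2\rceil$ of the neurons, which changes $L$ by $O(1)$.

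Finally we prove the upper bound in Theorem 3. With $J=s_0=1$ it also covers the remaining Gaussian range, $I\to\infty$ with $I\le R/4$. Every sequence has a subsequence in one of our three ranges, so this will establish the uniformity in Theorem 1.

Take a cubic grid of mesh $s=L\Delta$. Averaging over shifts, we can place it so that its weighted area is at most $d/s=o(d/t\Delta)$. Encode each coordinate of the cube index modulo $2^\ell$ with $\ell=\lfloor R/2\rfloor$ neurons, using a cyclic Gray code, so that one neuron switches at each face. The unreported quotients, rounded to the nearest integer, have average second moment $O(4^{-\ell}(1+s_0^2/s^2))=o(1)$. Their joint entropy is therefore $o(d)$.

Add the random balls in blocks of size of order $L^{3/2}$, with $M=\lfloor mR/4\rfloor$, this value of $s$, and $e^{-\omega}\Delta$ in place of $\Delta$. By stationarity we can apply the Lemma with the origin at a corner of the cube containing $X$. Then $|x|^2\le ms^2$, and the last term of Eq~(\ref{lemma}) vanishes. Conditional differential entropy is subadditive over blocks, whether or not they are independent. Hence, with probability tending to one over the code,
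\[
h(X|S)\le\tfrac d2\ln(2\pi e\Delta^2),
\]
which says that $H\ge Id$. Equation~(\ref{area}) and Markov's inequality, followed by $\omega\to0$, give Eq~(\ref{general}). The proofs are complete.

As an example, take the exponential inputs of Ref.~\cite{SB} in $d$ dimensions, $P=2^{-d}e^{-\sum_i|x_i|}$. Here $J=1$, $s_0^2=2$ and $h(X)=d\ln(2e)$. For $d\ge L^4$ and $I\to\infty$ with $I\le R/5$, the least area is
\begin{equation}
(1+o(1))\,d\,e^I\sqrt{\frac{\pi}{e\ln(N/d)}} .
\end{equation}
It differs from the Gaussian value only through the entropy of the input.

In summary, we have found the sharp asymptotic tradeoff between response entropy and boundary area for white Gaussian inputs, when $N/d\to\infty$ and $d\ge\ln^4(N/d)$, and its high resolution form for the inputs of Theorem 3. At fixed entropy per dimension, the Gaussian optimum is reached by sparse, nearly nonredundant neurons that pool curved subregions over a range of scales. It cannot be reached with $o(\ln(N/d))$ projections per neuron, and it can be reached with any number that grows faster than $\ln(N/d)$. These are limiting statements, and the gains grow slowly. A Gray code of the quantiles of each coordinate has area asymptotic to $d\,2^R/(2\sqrt\pi)$, which exceeds the leading term of Eq~(\ref{indep}) only when $\ln R>8\pi$. We have not determined the optimum at a fixed ratio $N/d$, or at finite noise.

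\begin{thebibliography}{99}
\bibitem{barlow}
F. Attneave, Psychol. Rev. {\bf 61}, 183 (1954); H. B. Barlow, in {\em Sensory Communication}, edited by W. A. Rosenblith (MIT Press, 1961).
\bibitem{atick}
J. J. Atick and A. N. Redlich, Neural Comput. {\bf 2}, 308 (1990).
\bibitem{SB}
T. Sharpee and W. Bialek, {\em Neural decision boundaries for maximal information transmission}, arXiv:q-bio/0703046.
\bibitem{gauss}
V. N. Sudakov and B. S. Tsirelson, J. Soviet Math. {\bf 9}, 9 (1978); C. Borell, Invent. Math. {\bf 30}, 207 (1975).
\bibitem{KOW}
G. Kindler, R. O'Donnell, and D. Witmer, arXiv:1506.03167.
\bibitem{yu}
L. Yu, arXiv:2609.23537.
\bibitem{FS}
J. D. Fitzgerald and T. O. Sharpee, Phys. Rev. E {\bf 80}, 031914 (2009).
\bibitem{shao}
S. Shao, M. Meister, and J. Gjorgjieva, arXiv:2207.11712.
\bibitem{MN}
E. Milman and J. Neeman, Ann. Math. {\bf 195}, 89 (2022).
\bibitem{periodic}
P. T. Boufounos, IEEE Trans. Inf. Theory {\bf 58}, 1861 (2012); A. Mathis, A. V. M. Herz, and M. B. Stemmler, Phys. Rev. Lett. {\bf 109}, 018103 (2012).
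\bibitem{multi}
N. C. Rust {\em et al.}, Neuron {\bf 46}, 945 (2005); A. L. Fairhall {\em et al.}, J. Neurophysiol. {\bf 96}, 2724 (2006).
\bibitem{per}
The regions are arbitrary sets of locally finite perimeter, and $\partial G$ is the reduced boundary. As in Ref.~\cite{SB}, a numerical factor is absorbed into $\sigma$. For inputs uniform on a cube, only area inside the open cube is counted.
\bibitem{oohama}
Y. Oohama, IEEE Trans. Inf. Theory {\bf 44}, 1057 (1998); K. Eswaran and M. Gastpar, arXiv:1805.06515.
\bibitem{balls}
A. Andoni and P. Indyk, in Proc. 47th FOCS (2006); G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson, in Proc. 49th FOCS (2008).
\bibitem{BL}
D. Bakry and M. Ledoux, Invent. Math. {\bf 123}, 259 (1996).
\bibitem{conc}
Let $q(y)=\Pr(S_i=1|Y=y)=\bar\Phi(\mu(y))$. For a unit vector $e$, we have $e\cdot\nabla q=\tau^{-2}{\rm Cov}(S_i,e\cdot X|Y=y)$. The conditional law of $e\cdot X$ inherits the strong log--concavity of that of $X$, by Pr\'ekopa's theorem. It is therefore the law of $T(g)$, with $g$ standard normal and $T$ increasing and $\tau_*$--Lipschitz [L. A. Caffarelli, Commun. Math. Phys. {\bf 214}, 547 (2000)]. Among events of probability $q$, the covariance with $T(g)$ is largest for $\{g>\mu\}$. Since $\tau_*g-T(g)$ is nondecreasing, this covariance is at most $\tau_*\varphi(\mu)$. Thus $|\nabla\mu|\le\tau_*/\tau^2$. Given $X$, it follows that $z_i=\pm\mu(X+\tau Z)$ is a $\sqrt2$--Lipschitz function of $Z$ for large $R$.

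Put $u'=u/\sqrt2$ and $\Pr(z_i>\theta|X)=\bar\Phi(\nu)$. If $\nu\le-u'/2$, then $\Pr(z_i\le\theta|X)\le e^{-u'^2/8}$. Otherwise, Gaussian isoperimetry and the log--concavity of $\bar\Phi$ give
\[
\frac{\Pr(z_i>\theta+u|X)}{\Pr(z_i>\theta|X)}\le\frac{\bar\Phi(\nu+u')}{\bar\Phi(\nu)}\le\frac{\bar\Phi(u'/2)}{\bar\Phi(-u'/2)},
\]
which is at most $e^{-u'^2/8}$. Either case implies Eq~(\ref{conc}).
\bibitem{CT}
T. M. Cover and J. A. Thomas, {\em Elements of Information Theory} (Wiley, 2006). The conditional form follows from the usual one by convexity of $x\mapsto\ln(e^x+{\rm const})$.
\bibitem{hash}
R. Impagliazzo, L. A. Levin, and M. Luby, in Proc. 21st STOC (1989).
\bibitem{balance}
Put $Q=2^r$, let $C_y=\{\psi(S)=y\}$, and let $f_y=(1-1/(Q|C_y|))_+$ be the fraction of $C_y$ in excess. Then $\sum f_y/Q\le\sum f_y|C_y|\le\zeta$. Across almost every point of an interface only one block changes. On either side the label is a constant plus the hash of the other blocks, and so is within $\zeta$ of uniform. Hence $\sum f_y\Per(C_y)\le4\zeta\A_0$.

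Cut the sets $C_y$ into pieces by a grid of mesh $\chi=Q^{-1/d}/2\ge L^{-2}$. Let $\Pi_y$ be the total perimeter of the pieces of $C_y$. Averaging over shifts of the grid, we can arrange that $\sum f_y\Pi_y\le4\zeta\A_0+2\zeta d/\chi=\zeta L^{O(1)}$. Also $\sum\Pi_y=L^{O(1)}$.

From each $C_y$ with an excess, remove pieces in increasing order of perimeter to volume ratio, cutting the last piece so that volume $1/Q$ remains. The whole pieces removed have total perimeter at most $f_y\Pi_y$. The last piece has the least ratio among pieces of total volume at least $1/Q$, so its perimeter is at most $\chi^dQ\Pi_y=2^{-d}\Pi_y$.

Use the removed pieces to fill the deficient labels one after another, setting $S$ equal to a fixed preimage of the new label. In all we make at most $2Q$ cuts perpendicular to an axis, each of area at most $\chi^{d-1}=2^{-d}/(\chi Q)$. At most $N$ neurons switch across any of these surfaces. The added area is thus at most $NL^{O(1)}(\zeta+2^{-d})=o(1)$, since $N=de^L$ and $d$ is of order $L^4$.
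\end{thebibliography}
\end{document}
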